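# Internal absorption at unstable equilibria: how fast can strict imitation come to rest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strict proportional imitation a finite population can come to rest at a mixed equilibrium. Galla observed logarithmic absorption times at stable equilibria and suggested that stability is necessary. We determine how fast absorption can be at a linearly unstable equilibrium. Fix a symmetric matrix game with zero diagonal, whose isolated interior fixed point has $k\ge1$ unstable eigenvalues. A population of size $N$ that starts a fixed distance away is, with probability tending to one, not absorbed there within $N^{k/2}$ generations. The exponent is optimal for every $k$. For each $\varepsilon>0$ we construct a finely tuned game of this kind in which the saddle absorbs the population within $N^{k/2+\varepsilon}$ generations, with probability tending to one. This holds on an open set of initial conditions, for $N$ a multiple of the number of strategies.

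## I. Introduction

Many microscopic update rules lead to the same replicator equation, yet behave differently in finite populations. One such rule is strict proportional imitation [2,3], in which a player copies only more successful opponents, at a rate proportional to the payoff difference. At a mixed equilibrium all payoffs agree, so the noise vanishes together with the deterministic flow. Galla [1] showed that a finite population can be trapped there, and called this *internal absorption*. His simulations of stable rock–paper–scissors games gave absorption times logarithmic in the population size $N$. On the basis of his examples he suggested that stability of the fixed point is necessary.

In this paper we ask how much of the phenomenon survives instability, and answer in terms of the number $k\ge1$ of unstable eigenvalues. First, logarithmic times never survive. From a fixed distance, absorption within $N^{k/2}$ generations has vanishing probability (Theorem 1). Secondly, no larger exponent holds for all games. For every $k$ and $\varepsilon>0$ there is a game whose saddle absorbs the population within $N^{k/2+\varepsilon}$ generations, with probability tending to one, from an open set of initial conditions (Theorem 2). In particular stability is not necessary, even on polynomial time scales. Both statements concern population sizes at which the fixed point is a state of the process.

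The exponent has a simple interpretation. A population approaching the saddle carries fluctuations of size $N^{-1/2}$ in each unstable direction, and has to resolve each of them to about $N^{-1}$. To attain the bound, a game must return the population to the stable manifold again and again, as precisely as the noise permits. We use $k$ attracting homoclinic figures of eight with incommensurate time scales, so that their returns periodically almost coincide. A rock–paper–scissors component allows the last few players to reach the fixed point exactly.

We know of no earlier bounds for this process at an unstable fixed point. The closest result is that of Touboul and Wainrib [4], who study one-dimensional diffusions whose noise vanishes at an unstable point. In their double-well example, absorption takes a time exponential in the inverse noise variance. Logarithmic passage times near noisy saddles, which we also use, go back to Kifer, Stone and Holmes, and Bakhtin [5–7]. Bakhtin, Chen and Pajor-Gyulai [8] obtained polynomial rates for rare transitions in planar heteroclinic networks. Their noise is uniformly elliptic, so their saddles do not absorb.

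On the deterministic side, homoclinic orbits to interior equilibria have been reported in Lotka–Volterra and polymatrix replicator systems [9,10]. Replicator equations can also approximate general flows over finite times on a submanifold [11]. We need in addition an attracting figure of eight, based at the only interior fixed point, with arbitrarily weak expansion. Our construction uses the idea of realising a vector field on an invariant manifold, as in [12].

Sec. II fixes the notation and Sec. III proves the lower bound. Sec. IV introduces the extremal games and Sec. V bounds their absorption time. Sec. VI discusses the results. Two technical arguments are given in the Appendices.

## II. General definitions

### A. Stochastic dynamics in finite populations

Let $A$ be a fixed real $S\times S$ payoff matrix with zero diagonal. The rock–paper–scissors games of [1] have this form, for which excluding self-interaction only rescales time. If self-interaction is included, every game can be brought to this form by adding constants to columns.

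The vector $X(t)$ of strategy frequencies lies in the simplex $\Delta$, whose tangent space we call $E$. It jumps from $x$ to $x+(e_j-e_i)/N$ at rate $Nq_{ij}(x)$, where

$$q_{ij}(x)=g(x)\,x_ix_j\,\big[(Ax)_j-(Ax)_i\big]_+ . \tag{1}$$

For $g\equiv1$ this is strict proportional imitation, with time measured in generations up to a constant factor. It is convenient to allow any smooth positive function $g$ on $\Delta$. This is a change of clock, and alters hitting times by a bounded factor only.

We assume that there is an isolated interior point $x^*$ at which all payoffs are equal, and consider only those $N$ for which $Nx^*$ is an integer vector. Then $x^*$ is absorbing. Its hitting time is denoted by $\tau\in[0,\infty]$. For a state $x$ we put

$$r=|x-x^*|,\qquad R=Nr,$$

and write $R(t)$ for the value at $X(t)$. Positive constants $c,C$ may depend on the game, but never on $N$ or the initial state.

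### B. Deterministic replicator dynamics

The mean velocity of the process is

$$F_i(x)=g(x)\,x_i\big((Ax)_i-x\cdot Ax\big). \tag{2}$$

Let $\phi_t$ be its flow and $J=DF(x^*)$, acting on $E$. We write $k$ for the number of eigenvalues of $J$ with positive real part, counted with multiplicity, and $\Lambda$ for their sum. Finally, $\mu=\max(0,-\min\operatorname{Re}\operatorname{spec}J)$ is the fastest rate of contraction.

### C. Fluctuations about the deterministic flow

The noise is described by the Lipschitz function $Q(x)=\sum_{i,j}q_{ij}(x)(e_j-e_i)(e_j-e_i)^T$. We have $\sum q_{ij}\le Cr$ throughout $\Delta$. On compact subsets of the interior,

$$cr\,I\le Q(x)\le Cr\,I\qquad\text{on }E. \tag{3}$$

Indeed, since $x^*$ is isolated, the best and worst payoffs differ by at least $cr$. Every strategy differs from one of these two by half that amount. The pairs with $q_{ij}+q_{ji}\ge cr$ therefore form a connected graph, which gives the lower bound. We put $Q_0(y)=\lim_{s\downarrow0}Q(x^*+sy)/s$.

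**Lemma 1.** *Fix $T>0$, start at $x\ne x^*$, and let $\xi=N(X(T)-\phi_Tx)/\sqrt R$.*

*(a) Every moment of $|\xi|$ is bounded uniformly in $N$ and $x$.*

*(b) Consider a sequence along which $R\to\infty$, $x$ converges to an interior point, and $(x-x^*)/r\to\hat y$. Then $\xi$ converges in law to a nondegenerate centred Gaussian vector in $E$. If $x\to x^*$, its covariance is*
$$\int_0^Te^{(T-t)J}Q_0(e^{tJ}\hat y)\,e^{(T-t)J^T}dt .$$

This is the usual system-size expansion [13], with $R$ in the role of the system size. It is proved in Appendix A. Part (a) gives, for every $p$,

$$\mathbb P_x\big(|X(1)-\phi_1x|>K/\sqrt N\big)\le C_pK^{-p}. \tag{4}$$

Part (b) allows us to steer the process. Fix a compact subset of the interior and $K,\delta>0$. There is $c>0$ such that, for $x$ in this set and $R$ sufficiently large,

$$\mathbb P_x\big(|X(1)-x'|\le\delta\sqrt R/N\big)\ge c\quad\text{whenever }|x'-\phi_1x|\le K\sqrt R/N. \tag{5}$$

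Otherwise a sequence of counterexamples would have a subsequence contradicting (b). Both estimates persist under smooth changes of coordinates on the compact set.

## III. A lower bound on the time to internal absorption

### A. Statement

**Theorem 1.** *In the setting of Sec. II, suppose that $k\ge1$. Let $\alpha>k/2$ satisfy $(\alpha-k/2)\mu<\Lambda$. There is a constant $C$ such that, for all $N$, all states $x\ne x^*$ and all $t\ge0$,*

$$\mathbb P_x(\tau\le t)\le C\big(R^{-\alpha}+tN^{-\alpha}\big). \tag{6}$$

Such an $\alpha$ always exists. Thus $\mathbb P_x(\tau\le N^{k/2})\to0$ whenever $R\to\infty$. This covers starting points at a fixed distance from $x^*$, and also the uniformly random initial conditions used in [1]. Eigenvalues on the imaginary axis are allowed.

### B. Motion transverse to the centre-stable manifold

There is a locally invariant $C^2$ manifold through $x^*$, tangent to the spectral subspace $E^{cs}$ of eigenvalues with nonpositive real part [14]. Choose a $C^2$ map $a:\Delta\to\mathbb R^k$ whose zero set near $x^*$ is this manifold, with $P=Da(x^*)$ surjective. Then $\ker P=E^{cs}$, and $PJ=J_uP$ defines a matrix $J_u$ carrying the unstable eigenvalues. Put

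$$w=Na(x),\qquad\theta=w/\sqrt R .$$

Note that $|w|\le CR$.

For fixed $T$, the function $a(\phi_Tx)-e^{TJ_u}a(x)$ vanishes on the manifold and has zero derivative at $x^*$. It is therefore $O(r|a(x)|)$.

Call a sequence of population sizes and states *shrinking* if $R\to\infty$, $r\to0$ and $(x-x^*)/r\to\hat y$. Along such a sequence, Lemma 1 and Taylor's formula give, in probability,

$$\frac{R(T)}R\to\rho:=|e^{TJ}\hat y|,\qquad w(T)=e^{TJ_u}w+\sqrt R\,P\xi+o\big(|w|+\sqrt R\big). \tag{7}$$

Suppose in addition that $\theta$ converges to a finite limit, again called $\theta$. Then $P\hat y=\lim w/R=0$, so $\hat y\in E^{cs}$. Moreover

$$\frac{w(T)}{\sqrt R}\Rightarrow e^{TJ_u}(\theta+Z), \tag{8}$$

where $Z$ is a centred Gaussian vector with covariance

$$\Sigma=\int_0^Te^{-tJ_u}PQ_0(e^{tJ}\hat y)P^Te^{-tJ_u^T}dt .$$

On $E^{cs}$ the matrix $e^{tJ}$ grows at most polynomially. Together with (3) this gives

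$$cI\le\Sigma\le CI,\qquad\text{uniformly in }T\ge1\text{ and }\hat y. \tag{9}$$

### C. A stochastic Lyapunov function

Define

$$V=(1+R+|w|^2)^{-\alpha}.$$

**Lemma 2.** *There are an integer $T$ and constants $R_0,r_0>0$ such that $\mathbb E_xV(X(T))\le V(x)/2$ whenever $R\ge R_0$ and $r\le r_0$.*

*Proof.* For fixed $T$ the flow contracts distances by at most a constant factor. Hence $R\le C(R(T)+\sqrt R|\xi|)$, and so

$$R\le C(1+R(T))(1+|\xi|^2). \tag{10}$$

For small $r$ we likewise have $|w|\le C(|w(T)|+\sqrt R|\xi|)$. It follows that

$$V(X(T))/V(x)\le C(1+|\xi|)^{4\alpha}.$$

By Lemma 1(a), this ratio is uniformly integrable. It is enough to find one $T$ for which its expectation has upper limit at most $1/4$ along every shrinking sequence. Passing to subsequences, there are two cases.

If $|\theta|\to\infty$, then (7) bounds the upper limit by $\|e^{-TJ_u}\|^{2\alpha}$.

If $\theta$ converges, the limit is

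$$(1+|\theta|^2)^\alpha\;\mathbb E\big(\rho+|e^{TJ_u}(\theta+Z)|^2\big)^{-\alpha}.$$

The event $|\theta+Z|^2\ge(1+|\theta|^2)/4$ contributes at most $(2\|e^{-TJ_u}\|)^{2\alpha}$. On its complement $|Z|\ge(|\theta|-1)/2$, so by (9) the density of $Z$ there is at most $C(1+|\theta|^2)^{-\alpha}$. Since $\alpha>k/2$, the complement contributes at most

$$C\int_{\mathbb R^k}\big(\rho+|e^{TJ_u}z|^2\big)^{-\alpha}dz=C'\rho^{k/2-\alpha}e^{-\Lambda T}.$$

Here $C'$ does not depend on $T$, $\theta$ or $\hat y$.

Finally, $\rho\ge c(1+T)^{-S}e^{-\mu T}$ and $(\alpha-k/2)\mu<\Lambda$. All three bounds therefore tend to zero as $T\to\infty$, uniformly over the sequences. ∎

*Proof of Theorem 1.* If $r>r_0$, then (10) and Lemma 1(a) give $\mathbb E_xV(X(T))\le CN^{-\alpha}$. Combined with Lemma 2, this shows that

$$\mathbb E_xV(X(T))\le V(x)+CN^{-\alpha}\qquad\text{whenever }R\ge R_0 .$$

Let $\sigma$ be the first integer $m\ge0$ with $R(mT)<R_0$. At that time $V\ge c$. Optional stopping gives

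$$c\,\mathbb P_x(\sigma\le m)\le V(x)+CmN^{-\alpha}.$$

Because $x^*$ is absorbing, $\tau\le t$ implies $\sigma\le\lceil t/T\rceil$. As $V(x)\le R^{-\alpha}$ and $R\le2N$, Eq. (6) follows. ∎

## IV. Games that attain the bound

### A. Definition of the games

**Theorem 2.** *For every $k\ge1$ and $\varepsilon>0$ there is a game with zero diagonal and the following properties.*

*(i) Its only interior fixed point is the barycentre $x^*$. This point is hyperbolic and has exactly $k$ unstable eigenvalues.*

*(ii) There is an open neighbourhood $\mathcal U$ of $x^*$ such that, for every $p$,*
$$\sup_{x\in\mathcal U}\mathbb P_x\big(\tau>N^{k/2+\varepsilon}\big)=O(N^{-p})$$
*as $N\to\infty$ through multiples of $S$. The supremum is over states of the process.*

From a fixed starting point in $\mathcal U\setminus\{x^*\}$, the two theorems place $\tau$ between $N^{k/2}$ and $N^{k/2+\varepsilon}$ with probability tending to one.

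The building block is a Lotka–Volterra system, constructed in Appendix B.

**Proposition 3.** *For every $\lambda_0>0$ there is a real square matrix $B$ with one simple eigenvalue $\lambda\in(0,\lambda_0)$, all other eigenvalues having real part below $-1/2$, such that the following holds. In the system*

$$\dot\zeta_i=\zeta_i\,\big(B(\zeta-\mathbf 1)\big)_i,\qquad\zeta_i>0, \tag{11}$$

*both branches of the unstable manifold of $\mathbf 1=(1,\dots,1)$ converge to $\mathbf 1$ as $t\to\infty$.*

Take $\lambda_0<1/8$. Choose rationally independent numbers $\gamma_1,\dots,\gamma_k\in[1,2]$ and put $\lambda_j=\gamma_j\lambda$. Define a $3\times3$ matrix $H$, with cyclic indices, by

$$(Hy)_h=y_{h+1}-\tfrac12y_{h+2}-(y_1+y_2+y_3).$$

Up to a constant this is the rock–paper–scissors game of [1] with $s=1/2$. Its eigenvalues have real parts $-5/2$ and $-1/4$.

Let $\mathcal B=\operatorname{diag}(H,\gamma_1B,\dots,\gamma_kB)$. The strategies are the indices of $\mathcal B$ together with a reference strategy $0$. We call strategies $1,2,3$, which belong to $H$, the *helpers*. The payoffs are

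$$(Ax)_0=0,\qquad(Ax)_i=\sum_{l\ge1}\mathcal B_{il}(x_l-x_0)\quad(i\ge1). \tag{12}$$

Subtracting constants from columns makes the diagonal zero and leaves (1) unchanged, so we may compute with (12). Since $\mathcal B$ is invertible, the barycentre is the only interior fixed point.

We use the coordinates $\zeta_i=x_i/x_0$ [15, Theorem 7.5.1]. We choose $g=1/x_0$ except very near the face $x_0=0$, outside the compact region used below. Then (2) becomes (11) with $\mathcal B$ in place of $B$. The flow is thus a product of $k$ figure-of-eight blocks, run at speeds $\gamma_j$, and a helper block with a sink.

The matrix $J$ is similar to $\mathcal B$, which proves (i). Its stable eigenvalues have real part at most $-1/4$, and $\Lambda=\sum\lambda_j\le2k\lambda_0$.

### B. Accessibility of the fixed point

An absorbing state need not be reachable, as the Battle of the Sexes in [1] shows. The helpers remove this obstruction. Write $y=N(x-x^*)\in\mathbb Z^S\cap E$. A move $i\to j$ replaces $y$ by $y+e_j-e_i$, and is *allowed* if $(Ay)_j>(Ay)_i$.

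**Lemma 4.** *From every $y\in\mathbb Z^S\cap E$, a finite sequence of allowed moves leads to $0$.*

*Proof.* For the helpers,

$$(Ay)_h-(Ay)_{h+1}=\tfrac12(y_h+2y_{h+1}-3y_{h+2}). \tag{13}$$

A move $i\to j$ between helpers changes $\Omega=y_1^2+y_2^2+y_3^2$ by $2(y_j-y_i+1)$. If the three coordinates are not all equal, a cyclic relabelling gives one of two cases:

$$\text{(I)}\ \ y_1\ge y_2\ge y_3,\ y_1>y_3;\qquad\qquad\text{(II)}\ \ y_1>y_3>y_2 .$$

We can then always increase $\Omega$. By (13), the move $2\to1$ does so in case (I), and $2\to3$ in case (II).

If $y_1+y_2+y_3=0$, we can also decrease $\Omega$.

- In case (I), $2\to3$ is allowed, and works if $y_2-y_3\ge2$. Otherwise the congruence $y_1-y_2\equiv y_2-y_3\pmod3$ gives $y_1-y_3\ge2$ and $2(y_1-y_2)>y_2-y_3$. Then $1\to3$ is allowed and works.
- In case (II), $1\to3$ is allowed, and works if $y_1-y_3\ge2$. If $y_1-y_3=1$, then $1\to2$ is allowed and works.

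Now let $y\ne0$ be arbitrary. If the helper coordinates are equal, so are the helper payoffs. Some other strategy then has a different payoff, and one allowed move makes the helper coordinates unequal.

Next use moves between helpers to make $\Omega$ very large. This leaves unchanged the other coordinates, the other payoffs and the mean helper payoff. By (13), the best helper payoff tends to $+\infty$ and the worst to $-\infty$.

We can now set all other coordinates to zero, by sending surplus players to the best helper and filling deficits from the worst. The number of these moves does not depend on $\Omega$, and each changes payoffs by a bounded amount. So all are allowed if $\Omega$ is large enough.

At this point $y_1+y_2+y_3=0$, and we decrease $\Omega$ to zero. ∎

Along a fixed allowed path, the rates of the required jumps are bounded below and the total rates are bounded above, for large $N$. Hence for each $R_0$ there is $c>0$ such that, for large $N$,

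$$\mathbb P_x(\tau\le1)\ge c\qquad\text{if }R<R_0. \tag{14}$$

### C. Descent along the stable manifold

Put $\beta=k/2+6\Lambda$, and define $w$ as in Sec. III B.

**Lemma 5.** *There is $r_1>0$ such that, for large $N$,*
$$\mathbb P_x(\tau\le C\log N)\ge cN^{-\beta}\qquad\text{whenever }r\le r_1\text{ and }|w|^2\le R .$$

*Proof.* Call a step of duration $T$ *good* if $0<R(T)\le R/2$ and $|w(T)|^2\le R(T)$.

Consider a shrinking sequence with convergent $\theta$ and $|\theta|\le1$. Its direction $\hat y$ is stable, so $\rho\le e^{-T/5}$ for all large $T$, uniformly in $\hat y$. By (7) and (8),

$$\liminf\mathbb E_x\big[(R/R(T))^\beta;\ \text{good}\big]\ge\rho^{-\beta}\,\mathbb P\big(|e^{TJ_u}(\theta+Z)|^2<\rho\big).$$

The ellipsoid $\{z:|e^{TJ_u}z|^2<\rho\}$ has volume $c\rho^{k/2}e^{-\Lambda T}$ and lies in the unit ball for large $T$. By (9), the right-hand side is therefore at least

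$$c\rho^{k/2-\beta}e^{-\Lambda T}\ge ce^{\Lambda T/5}.$$

Fix $T$ so that this exceeds $2$. Then there are $R_1,r_1$ such that

$$\mathbb E_x\big[R(T)^{-\beta};\ \text{good}\big]\ge R^{-\beta}\qquad\text{if }R\ge R_1,\ r\le r_1,\ |w|^2\le R.$$

Iterate this inequality until $R<R_1$, which takes $O(\log N)$ good steps. Since $R^{-\beta}\le1$ at every state other than $x^*$, the probability of getting there is at least $(2N)^{-\beta}$. Now apply (14). ∎

## V. Synchronisation of the homoclinic cycles

It remains to bring the population, at little cost, to a state where Lemma 5 applies. We observe the process at integer times and measure distances in the coordinates $\zeta$. An *$\eta$-chain* of a map $f$ is a sequence with $|\zeta^{(m+1)}-f(\zeta^{(m)})|<\eta$.

### A. Motion near one figure of eight

Let $f$ be the time-one map of block $j$. Choose smooth local coordinates $(a,b)$ in which its stable manifold is $a=0$ and its unstable manifold is $b=0$, with $a$ scalar. The stable eigenvalues have real part below $-4\lambda_j$. With an adapted norm for $b$, we therefore have on a small box $\{|a|\le\delta,\ |b|\le\delta\}$

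$$a\circ f=\big(e^{\lambda_j}+O(|a|+|b|)\big)a,\qquad e^{\lambda_j/2}|a|\le|a\circ f|\le e^{2\lambda_j}|a|,\qquad|b\circ f|\le e^{-4\lambda_j}|b|. \tag{15}$$

The compact set $D=\{b=0,\ \delta\le|a|\le e^{2\lambda_j}\delta\}$ lies on the homoclinic orbits. Hence there is an integer $M$ with

$$f^M(D)\subset\{a=0,\ 0<|b|<\delta/2\}.$$

Let $U_j=\{|a|<\delta_0,\ |b|<\delta\}$, and consider a chain starting in $U_j$. Its first *visit* begins at once. A visit ends when the chain leaves the box, and the next visit begins $M$ steps later. The *offset* $u$ of a visit is the value of $|a|$ at its beginning.

**Lemma 6.** *There is $C_0$ such that the following holds for all small $\delta_0$, some $\eta_0>0$ and all $\eta\le\eta_0$. Along an $\eta$-chain starting in $U_j$, every visit begins in $U_j$, and all but the first begin with $|b|\ge c$. Successive offsets satisfy*

$$u'\le C_0(u^2+\eta). \tag{16}$$

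*These chains stay in a fixed compact subset of the positive orthant.*

*Proof.* After $i$ steps of a visit, (15) gives

$$|a|\le e^{2\lambda_ji}(u+C\eta),\qquad|b|\le\delta e^{-4\lambda_ji}+C\eta .$$

For small $\eta$ the condition $|b|\le\delta$ is preserved, so the chain can leave only through $|a|>\delta$. At the exit time, therefore, $e^{-4\lambda_ji}\le(u+C\eta)^2/\delta^2$. The exit point lies within $C(u^2+\eta)$ of $D$.

During the next $M$ steps the chain stays within $C(u^2+\eta)$ of the corresponding images of $D$. Taking $\delta_0$ and then $\eta_0$ small gives all the assertions by induction. ∎

We also require $\delta_0\le(2C_0)^{-2}$. For the helper block take a small ball $U_H$ about the sink, in a norm in which the time-one map contracts. Decrease $\eta_0$ so that $\eta_0$-chains cannot leave it.

Define $\mathcal U$ to be the set of all points on $\eta_0$-chains of the product map that start in $U_H\times U_1\times\dots\times U_k$. This set is open, contains $x^*$, and has compact closure in the interior of $\Delta$. No $\eta_0$-chain leaves it. By (4), for any fixed $p$ and $p'$,

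$$\mathbb P_x\big(X(m)\notin\mathcal U\text{ for some integer }m\le N^{p'}\big)=O(N^{-p}),\qquad x\in\mathcal U. \tag{17}$$

Near $x^*$ we take the map $a$ of Sec. III B to be $(a_1,\dots,a_k)$, formed from the coordinates of the blocks.

### B. Coincidence of the returns

**Proposition 7.** *For every $\varepsilon'>0$ there is $C$ such that, for large $N$ and all states $x\in\mathcal U$,*
$$\mathbb P_x(\tau\le C\log N)\ge N^{-\beta-\varepsilon'}.$$

*Proof.* We prescribe a requirement for each unit time step and multiply lower bounds on the conditional probabilities.

*Step 1: leaving the immediate vicinity of $x^*$.* We have $cN^{-2\alpha}\le V\le1$. By Lemma 2, the probability of remaining in $\{R\ge R_0,\ r\le r_0\}$ for $m$ consecutive multiples of $T$ is at most $C2^{-m}N^{2\alpha}$. So, using (17), with probability at least $1/2$ the process reaches a point of $\mathcal U$ outside this set in time $O(\log N)$.

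If $R<R_0$ there, (14) finishes the proof. We may thus assume that $x\in\mathcal U$ and $r>r_0$. Fix an $\eta_0$-chain leading to $x$, as in the definition of $\mathcal U$. Its continuation by the process defines the visits of each block.

*Step 2: preventing long delays.* Let $\eta=K/\sqrt N$, where the constant $K\ge1$ is chosen last. Choose $K_1$, depending only on the game, so large that during a visit of block $j$ a step with error at most $\eta$ multiplies $|a_j|$ by at least $e^{\lambda_j/4}$ whenever $|a_j|\ge K_1\eta$. This is possible by (15).

Call $m$ a *kick time* if $m=0$ or if some block begins a visit at time $m$. At kick times $R\ge cN$. We impose the following rules.

- At other times we require $|X(m+1)-\phi_1X(m)|\le\eta$. By (4), this has probability at least $1-C/K^2$.
- At a kick time we require
$$|a_j(X(m+1))|\ge|a_j(\phi_1X(m))|+K_1\eta$$
for every block $j$ then in a visit, with total error less than $K_2\eta$. Here $K_2>1$ depends only on the game. By (5), this has probability at least some $c(K)>0$.

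Under these rules the path is a $K_2\eta$-chain. After the first step of a visit, $|a_j|$ is at least $\max(u,K_1\eta)$, and from then on it grows geometrically. The visit therefore lasts at most $C\log(1/\max(u,\eta))$ steps. A visit in progress at time $0$ lasts at most $C\log N$ further steps. These constants do not depend on $K$.

*Step 3: the cycles become regular.* Call a visit beginning at a positive time *settled* if $u\le2C_0K_2\eta$. By (16), for large $N$ the successor of a settled visit is settled. If the successor of a visit beginning at a positive time is not settled, then

$$u'\le2C_0u^2\le u^{3/2}.$$

Along the unsettled visits, $\log(1/u)$ thus grows geometrically while staying below $\log N$. There are $O(\log\log N)$ such visits, and their total length is $O(\log N)$. Hence every block has begun a settled visit by time $s=\lceil L_0\log N\rceil$, where $L_0$ does not depend on $K$.

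After the first step of a settled visit, $K_1\eta\le|a_j|\le C\eta$. By (15), each further step increases $\log|a_j|$ by

$$\lambda_j+O\big(|a_j|+|b_j|+\eta/|a_j|\big).$$

The errors have bounded sum, because $|a_j|$ grows geometrically from order $\eta$ to order $\delta$, while $|b_j|$ decays geometrically up to $O(\eta)$. Consecutive settled visits therefore begin

$$\ell_j\log N+O(1)\ \text{ steps apart},\qquad\ell_j=1/(2\lambda_j). \tag{18}$$

The $O(1)$ term may depend on $K$.

*Step 4: choosing a common return.* Fix a small $\omega>0$ with $4\omega<\min(1,\ell_1,\dots,\ell_k)$. The frequencies $1/\ell_j$ are rationally independent. By Kronecker's theorem, every orbit of the corresponding linear flow on the torus is dense.

Compactness then gives $L=L(\omega)$ with the following property. For any real $t_1,\dots,t_k$ there is $t\in[1,L]$ such that each $t-t_j$ is within $\omega$ of $\ell_j\mathbb Z$.

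At time $s$, apply this with $t_j=(s_j-s)/\log N$, where $s_j\le s$ is the time at which block $j$ last began a visit. This designates one future visit of each block, specified by its number. By (18), each designated visit begins within $\omega\log N+O(1)$ of $s+t\log N$.

The designated visits thus all begin in a window of length at most $3\omega\log N$. Their predecessors begin before this window, since $\ell_j>4\omega$.

*Step 5: holding the blocks that arrive first.* Call a block *held* once its designated visit has begun. As soon as some block is held, we replace the rules of Step 2 by a single rule. Let $x'$ be obtained from $\phi_1X(m)$ by setting $a_j=0$ for all held blocks. We require

$$|X(m+1)-x'|\le\delta'\sqrt{R(m)}/N,$$

where $\delta'$ is a small constant depending only on the game.

Blocks that are not yet held see errors smaller than $\eta$, so they keep to the schedule (18). At the first step under this rule $R\ge cN$, and each step reduces $R$ by at most a constant factor. For small $\omega$ we therefore have $R\ge\sqrt N$ throughout the window, and (5) applies.

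If $\delta'$ is small enough, then after each step

$$\sum_{j\ \rm held}(Na_j)^2\le R. \tag{19}$$

Consequently, at a time when no new block becomes held, $|x'-\phi_1X(m)|\le C\sqrt R/N$. The step then has probability at least $c_0>0$, independent of $K$ and $\omega$.

There are at most $k$ times when a new block becomes held. At these times $R\ge cN$ and the required displacement is $O(\eta)$, so the step has probability at least $c(K)$, after decreasing this constant if necessary.

Once all blocks are held, continue for a bounded number of steps. The coordinates $b_j$ contract by (15). The helper block is within $o(1)$ of its sink, having contracted for at least $s$ steps with errors $O(\eta)$. We thus reach $r\le r_1$. By (19) we also have $|w|^2\le R$, so Lemma 5 applies.

*Step 6: the total cost.* There are $O(\log\log N)$ kick times. For large $N$, the probability of meeting all requirements is at least

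$$(1-C/K^2)^{(L_0+L+1)\log N}\;c(K)^{O(\log\log N)}\;c_0^{\,3\omega\log N+O(1)}.$$

Choose $\omega$ small, which fixes $L$, and then choose $K$ large. The product is then at least $N^{-\varepsilon'/2}$ for large $N$. Lemma 5 contributes the remaining factor $cN^{-\beta}$, and the total time is $O(\log N)$. ∎

### C. Time to absorption

*Proof of Theorem 2(ii).* Choose $\lambda_0$ so small that $6\Lambda<\varepsilon/4$, and put $\varepsilon'=\varepsilon/4$. Divide time into intervals of integer length $\lceil C\log N\rceil$.

By Proposition 7 and the Markov property, the probability of surviving $m$ intervals, each started in $\mathcal U$, is at most $(1-N^{-\beta-\varepsilon'})^m$. For $m=\lceil N^{\beta+2\varepsilon'}\rceil$ this is at most $\exp(-N^{\varepsilon'})$. By (17), the probability that some interval starts outside $\mathcal U$ is $O(N^{-p})$ for every $p$.

The total time is $o(N^{k/2+\varepsilon})$. Returning to the clock $g\equiv1$ changes it by a bounded factor. ∎

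## VI. Conclusions

We have found the optimal exponent for internal absorption at a linearly unstable equilibrium. With $k$ unstable directions, absorption from a fixed distance takes more than $N^{k/2}$ generations with probability tending to one. Suitable games come arbitrarily close to this exponent. Stability is thus not needed for absorption, but a single unstable direction already rules out the logarithmic times seen in [1].

The lower bound applies to every game in the setting of Sec. II with $k\ge1$. The examples are special. Their homoclinic connections require fine tuning, we have not bounded the number of strategies, and the absorption statement concerns an open set of initial conditions rather than the whole simplex. We do not know the smallest exponent attainable on an open set of payoff matrices, or with a prescribed number of strategies.

## Appendix A: Proof of Lemma 1

The process $Y=N(X-x^*)$ makes jumps of length $\sqrt2$ at total rate at most $C|Y|$. Applying the generator to $(1+|Y|^2)^{p/2}$ gives $\mathbb E|Y(t)|^p\le CR^p$ for $t\le T$. Write

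$$Y(t)=Y(0)+N\int_0^tF(X(s))\,ds+\mathcal M(t).$$

The martingale $\mathcal M$ has bounded jumps and predictable covariation $N\int_0^tQ(X(s))\,ds$. Burkholder's inequality, in its predictable form, gives $\mathbb E\sup_{t\le T}|\mathcal M(t)|^p\le CR^{p/2}$ for $p\ge2$.

Put $\xi(t)=N(X(t)-\phi_tx)/\sqrt R$ and $\xi^*=\sup_{t\le T}|\xi(t)|$. Since $F$ is Lipschitz, Gronwall's inequality bounds all moments of $\xi^*$. This proves (a).

For (b), the jumps of $\mathcal M/\sqrt R$ tend to zero. Since $Q$ is Lipschitz, its predictable covariation is

$$\int_0^t\frac{Q(\phi_sx)}r\,ds+O\big(\xi^*/\sqrt R\big).$$

The integrand converges, and its limit is positive definite on $E$ by (3). If $x\to x^*$, the limit is $Q_0(e^{sJ}\hat y)$. By the martingale central limit theorem [13, Theorem 7.1.4], $\mathcal M/\sqrt R$ converges to the continuous Gaussian martingale with this covariation. Finally,

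$$\xi(t)=\int_0^tDF(\phi_sx)\xi(s)\,ds+\frac{\mathcal M(t)}{\sqrt R}+O\Big(\frac{\sqrt R}N(\xi^*)^2\Big).$$

The last term tends to zero in probability, and variation of constants gives (b). ∎

## Appendix B: Proof of Proposition 3

### 1. A scalar equation with two homoclinic orbits

Let $\bar\lambda=\lambda_0/2$ and $\partial=d/dt$. Choose a function $\psi$ equal to $e^{\bar\lambda t}$ for $t\le-1$ and to $e^{-t}$ for $t\ge1$. Consider the curve

$$\Gamma(t)=(\psi',\psi'',\psi''')\in\mathbb R^3.$$

Its two tails lie on distinct lines through the origin.

We can arrange that on $(-1,1)$ the curve is immersed, avoids both lines, and satisfies $\Gamma(t)\ne\pm\Gamma(t')$ for $t\ne t'$. The excluded conditions have codimension $3$ and $2$ on single jets, and codimension $3$ on pairs of jets. These exceed the dimensions $1$ and $2$ of the respective domains. The multijet transversality theorem [16, Theorem II.4.13] says that the functions avoiding them are dense in the Whitney topology on $C^\infty(-1,1)$. We use a perturbation whose first ten derivatives tend to zero at the endpoints, so that $\psi\in C^{10}(\mathbb R)$.

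The curves $\Gamma$ and $-\Gamma$ are now disjoint, properly embedded curves in $\mathbb R^3\setminus\{0\}$. The function $(\partial-\bar\lambda)(\partial+1)^3\psi$ is supported in $[-1,1]$. Assign its values to $\Gamma$ and their negatives to $-\Gamma$, and extend to a $C^2$ function $G$ with compact support in $\mathbb R^3\setminus\{0\}$. Then both $\chi=\psi$ and $\chi=-\psi$ solve

$$(\partial-\bar\lambda)(\partial+1)^3\chi=G(\chi',\chi'',\chi'''). \tag{20}$$

Near the origin this equation is linear, with eigenvalues $\bar\lambda,-1,-1,-1$. The solutions $\pm\psi$ are the two branches of its unstable manifold, and both are homoclinic.

### 2. Persistence in a two-parameter family

Choose $t_1>2$ so large that $G$ vanishes near $\pm\Gamma([t_1-1,\infty))$. Let $G_\pm\ge0$ be smooth bump functions, positive at $\pm\Gamma(t_1)$ and vanishing near $0$. We take the support of $G_\pm$ to meet the two curves only in $\pm\Gamma((t_1-1,t_1+1))$. In (20), replace $G$ by

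$$G_\nu=G+\nu_+G_++\nu_-G_-,\qquad\nu\in\mathbb R^2.$$

The quantity $a=(\partial+1)^3\chi$ obeys $\dot a=\bar\lambda a+G_\nu$, and the local stable manifold is $a=0$. Follow the two unstable branches up to a fixed large time $t_2$, and let $\Psi(\nu)\in\mathbb R^2$ record their values of $a$. Then $\Psi(0)=0$, and $D\Psi(0)$ is diagonal with entries

$$\int_{t_1-1}^{t_1+1}e^{\bar\lambda(t_2-t)}G_\pm(\pm\Gamma(t))\,dt>0 .$$

So $\Psi$ has degree one on a small closed disc about $0$.

Fix a large closed ball in phase space containing both orbits in its interior. Consider another continuous family of vector fields, uniformly $C^1$-close to this one on the ball, for $\nu$ in the disc. The hyperbolic equilibrium and its local invariant manifolds depend continuously on the field. The corresponding map, measuring the displacement of the two branches from the local stable manifold, is therefore continuous and uniformly close to $\Psi$. By degree theory it has a zero.

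Thus *every sufficiently close family has a member with both branches homoclinic*. The eigenvalues of that member are close to $\bar\lambda,-1,-1,-1$.

### 3. Realisation by a Lotka–Volterra system

Write the left-hand side of (20) as $\chi''''-\mathcal L(\chi',\chi'',\chi''')-\bar\lambda\chi$, with $\mathcal L$ linear. In the variables $z=(\chi',\chi'',\chi''')$ and $v=\bar\lambda\chi+\mathcal L(z)$, the family becomes

$$\dot z_i=z_{i+1}\ \ (i=1,2,3),\qquad\dot v=\bar\lambda z_1+\mathcal L(z_2,z_3,z_4),\qquad z_4:=v+G_\nu(z). \tag{21}$$

On a closed ball in $\mathbb R^3$ centred at $0$, consider the functions $\log(1+b\cdot z)$ with $b$ small enough that $|b\cdot z|<1/2$. Their closed span in $C^1$ contains their derivatives with respect to $b$ at $b=0$, and hence all monomials of positive degree. It therefore contains every $C^1$ function vanishing at $0$.

Approximating $G$, $G_+$ and $G_-$, we obtain finitely many vectors $b_l$ and affine functions $c_l(\nu)$ such that

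$$\widetilde G_\nu(z)=\sum_lc_l(\nu)\log(1+b_l\cdot z)$$

is as close to $G_\nu$ in $C^1$ as we wish, uniformly on the disc.

For $\kappa>0$ introduce species $W_1,\dots,W_4$, together with one species $Y_l$ for each $l$. Put $z_i=(W_i-1)/\kappa$ and $z=(z_1,z_2,z_3)$, and set

$$\begin{aligned}
\dot W_i/W_i&=\kappa z_{i+1}\qquad(i=1,2,3),\\
\dot Y_l/Y_l&=(1+b_l\cdot z-Y_l)/\kappa,\\
\dot W_4/W_4&=\kappa\Big(\bar\lambda z_1+\mathcal L(z_2,z_3,z_4)+\sum_lc_l(\nu)\,\dot Y_l/Y_l\Big).
\end{aligned} \tag{22}$$

After the second line is substituted into the third, all right-hand sides are linear in $(W-\mathbf 1,Y-\mathbf 1)$. So (22) has the form (11). At a positive equilibrium we find in turn $z_2=z_3=z_4=0$, then $z_1=0$, then $Y_l=1$. Hence $\mathbf 1$ is the only one.

Now use $v=\kappa^{-1}\log W_4-\sum_lc_l\log Y_l$ as a coordinate in place of $W_4$. The system becomes

$$\dot z_i=(1+\kappa z_i)z_{i+1},\qquad\dot v=\bar\lambda z_1+\mathcal L(z_2,z_3,z_4),\qquad\kappa\dot Y_l=Y_l(1+b_l\cdot z-Y_l),$$

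where $i=1,2,3$ and

$$z_4=\kappa^{-1}\Big[\exp\Big(\kappa\big(v+\textstyle\sum_lc_l\log Y_l\big)\Big)-1\Big].$$

This is a slow–fast system, smooth at $\kappa=0$. Its critical manifold $Y_l=1+b_l\cdot z$ is normally attracting, with fast eigenvalues $-Y_l<-1/2$. The reduced system is (21) with $\widetilde G_\nu$ in place of $G_\nu$.

Fenichel's theorem [17] states that a compact, normally attracting piece of a critical manifold persists, for small $\kappa$, as a locally invariant $C^2$ graph. The vector field on this graph converges in $C^1$ to the reduced field as $\kappa\to0$. We apply it over our ball, treating $\nu$ as an additional slow variable.

By part 2, for small $\kappa$ and a suitable $\nu$ the graph contains a saddle with both unstable branches homoclinic. This saddle is a positive equilibrium of (22), so it is $\mathbf 1$. Four of its eigenvalues are close to $\bar\lambda,-1,-1,-1$, and the others equal $-(1+o(1))/\kappa$. The matrix of (22) therefore has all the required properties. ∎
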